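# Lower Bounds for the Randomized Solution of Lipschitz Equations

Claude

*Autonomous unpublished manuscript*

Key words and phrases: nonlinear equations, Lipschitz condition, randomized algorithm, linear information, dispersion.

## Abstract.

Let f be a real function on the cube $[0,1]^m$ which has a zero and is Lipschitz with constant K in the infinity norm. We look for a point $x^*$ with $|f(x^*)|\le\varepsilon$. Sikorski showed that deterministic algorithms which know K need asymptotically $(K/2\varepsilon)^m$ linear functionals. We prove two lower bounds which limit improvements of this result.

First, a measurable randomized algorithm which uses arbitrary adaptive linear functionals, and succeeds with probability δ, needs at least $\delta\lceil K/2\varepsilon\rceil^m/601-1$ of them. This is sharp up to absolute constants for all m, K, ε and δ.

Second, consider a search which uses function values, does not know K, and fails with probability at most η. For arbitrarily large K it needs at least $\big((1-4\eta^{1/3})\kappa_m-o(1)\big)(K/2\varepsilon)^m$ evaluations, where $\kappa_m$ increases from $1/\ln 2$ to 2. For η = 0 this extends a theorem of de Bruijn and Erdős to every dimension. When only two values of K matter, we find the trade-off between the two costs, exactly in the limit of small ε, small η and large m.

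## 0. Introduction.

Let $B=[0,1]^m$ carry the infinity norm. Denote by $F_K$ the class of functions $f:B\to\mathbb R$ which are Lipschitz with constant K and vanish somewhere in B. For ε > 0 we want a point $x^*\in B$ with

$$(0.1)\qquad |f(x^*)|\le\varepsilon .$$

Put $M=\lceil K/2\varepsilon\rceil$. Sikorski [15] solved (0.1) with $M^m-1$ function values on a grid. He proved that adaptive linear functionals save only a factor 1 + o(1) as ε → 0. His algorithms are deterministic, and the size of his grid depends on K. We examine both restrictions.

**Randomization.** It is classical that random function values help by at most a constant factor in Lipschitz search; see Novak [12]. The proof hides one bump in one of many cells. It fails for linear functionals, because a single suitable functional distinguishes the members of any finite family of functions. For some other problems, randomized linear functionals improve even the order of convergence; see [8]. Krieg [7] studies the gain from randomization in optimization, with function values as information.

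The standard lower bounds for randomized adaptive linear information use Gaussian measures. Those of Heinrich [6] and Kunsch [9] concern recovery of the whole function, which (0.1) does not require. The closest work known to us is on locating a spike in Gaussian noise [1], [13]. To keep N Gaussian coefficients within the bounds imposed by $F_K$, one must divide them by about $\sqrt{\log N}$. That approach therefore loses a factor $\log N=m\log M$. The communication bound of [2] for a spike among bounded coordinates has no such loss, but it counts bits rather than exact real values.

We remove the logarithm and obtain a constant independent of m. Theorem 3.1 shows that the minimal number of functionals for success probability δ lies between $\delta M^m/601-1$ and $\lceil\delta M^m\rceil$. In particular, for every ε < K/2 and fixed δ, the cost is at least of order $2^m$.

**Unknown K.** The algorithm $\varphi^{**}$ of [15] selects its output without using K, and pays a factor $2^m$. That factor disappears if the one omitted grid node is also evaluated. However, K is still needed to choose the grid. Since (0.1) can be checked, a search may dispense with K altogether and run until it succeeds. We show that a search with small failure probability then loses essentially a factor of at least

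$$(0.2)\qquad \kappa_m=\Big(\int_0^1\frac{dv}{1+v^{1/m}}\Big)^{-1}.$$

Here $\kappa_1=1/\ln2=1.442\ldots$, $\kappa_2=1.629\ldots$, $\kappa_3=1.725\ldots$, and $\kappa_m$ increases to 2.

A special case concerns the dispersion $d_n=\max_{y\in B}\min_{j\le n}\|y-x_j\|$ of a sequence in B. We obtain

$$(0.3)\qquad \limsup_{n\to\infty} n(2d_n)^m\ge\kappa_m .$$

For m = 1 this is the sharp bound of de Bruijn and Erdős [4], in the form given in [11, Chapter 6]. For m ≥ 2 the best earlier bound known to us is Niederreiter's [10], with $(m-1)/(m(2^{1-1/m}-1))$ on the right. That constant is 1.207… for m = 2 and tends to the trivial value 1. The constant 2 found by Pronzato and Zhigljavsky [14] concerns a different quantity, the ratio of the covering radius to the separation radius.

Section 1 contains the definitions. Section 2 treats a search problem for vectors, which Section 3 applies to (0.1). Section 4 proves a volume inequality for cubes, and Section 5 applies it to unknown K. Section 6 lists what remains open.

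## 1. Basic Definitions.

We write $B(x,r)=\{y\in\mathbb R^m:\|y-x\|\le r\}$ and $a_+=\max(a,0)$.

A *randomized algorithm of cardinality n* draws a random element ω and computes

$$(1.1)\qquad y_j=L_j(f;\omega,y_1,\dots,y_{j-1}),\qquad j=1,\dots,n.$$

It then returns $x^*=\varphi(\omega,y_1,\dots,y_n)\in B$. Each $L_j(\cdot\,;\omega,y_1,\dots,y_{j-1})$ is an arbitrary linear functional on the space of Lipschitz functions. We assume that φ, and $L_j(f;\cdot)$ for each fixed f, are defined for all values of their arguments and are jointly measurable, with the Borel σ-algebra on the real arguments.

For 0 < δ ≤ 1, let $n^{\rm ran}(K,\varepsilon,\delta)$ be the least cardinality of an algorithm which satisfies (0.1) with probability at least δ for every $f\in F_K$.

A *search procedure* is an infinite process of the form (1.1) in which every functional is an evaluation at a node $x_j\in B$. It may depend on m, ε and the permitted failure probability η ∈ [0,1), but not on K. Let $n_\eta(K)$ be the least n such that, for every $f\in F_K$, one of the first n nodes satisfies (0.1) with probability at least 1 − η. If there is no such n, put $n_\eta(K)=\infty$. The *relative cost* of the procedure is

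$$(1.2)\qquad \theta(K)=n_\eta(K)\,(2\varepsilon/K)^m .$$

Requiring the answer to be a node costs at most one evaluation. A grid chosen for one particular K has θ(K) ≤ 1 + o(1) as K/ε → ∞.

We ask two questions.

(1.3) How small can $n^{\rm ran}(K,\varepsilon,\delta)$ be?

(1.4) How small can one procedure keep θ(K) for several values of K at once?

## 2. Locating a Coordinate by Linear Functionals.

Consider a deterministic Borel rule which applies n adaptive linear functionals to $\xi\in\mathbb R^N$ and returns an index $J(\xi)\in\{1,\dots,N\}$. Let $X=(X_1,\dots,X_N)$ have independent coordinates with density

$$\nu(t)=2\sin^2\pi t\quad\text{for }0<t<1,\qquad \nu(t)=0\quad\text{otherwise}.$$

Let T be independent of X and have a density μ. Suppose that, almost surely, |T − t| ≤ A for all t ∈ [0,1]. Denote by $X^{(i)}$ the vector X with its i-th coordinate replaced by T.

**Theorem 2.1:** Let $\beta=\frac1N\sum_{i=1}^N\Pr\{J(X^{(i)})\ne i\}$. Then

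$$(2.1)\qquad n+1\ \ge\ \frac{(1-\sqrt\beta)^2}{1+2\pi^2A^2}\,N .$$

□

The idea is to compensate a large change of coordinate i by small changes of the other coordinates, so that no computed value changes. Coordinates which are likely, given those values, to lie near 0 or 1 must move least.

Comparing distributions through square roots of densities is a standard device, used for instance in [2]. The density ν is the familiar minimizer of Fisher information on an interval; see [3].

We first normalize the rule. Assume k = n + 1 < N, since otherwise (2.1) is trivial. Append the functional $\xi\mapsto\xi_J$, and orthonormalize the k functionals in their order of use. If one depends linearly on its predecessors, replace it by the first coordinate functional which does not.

This gives orthonormal vectors $a_1,a_2(y_1),\dots,a_k(y_1,\dots,y_{k-1})$, which are Borel functions of the values $y_j=a_j\cdot\xi$. Write $Y(\xi)=(y_1,\dots,y_k)$. The original values, and hence J, are functions of Y. Let H(y) be the orthogonal complement of $a_1,\dots,a_k$. Then

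$$(2.2)\qquad \dim H(y)=N-k,\qquad u_J=0\ \text{ for all }u\in H(y).$$

**Lemma 2.1:** Let $u(y)\in H(y)$ be a Borel function of $y\in\mathbb R^k$. The map $\xi\mapsto\xi+u(Y(\xi))$ preserves both Y and Lebesgue measure. □

**Proof:** The set {Y = y} is a translate of H(y), so Y is preserved. Let Φ ≥ 0 be Borel. Apply Fubini's theorem along $a_1$, then along $a_2(y_1)$ within each hyperplane $a_1\cdot\xi=y_1$, and so on. We obtain

$$\int_{\mathbb R^N}\Phi=\int_{\mathbb R^k}\Big(\int_{\{Y=y\}}\Phi\Big)dy,$$

with (N − k)-dimensional measure in the inner integral. The map acts on each set {Y = y} as a translation, and so leaves each inner integral unchanged. □

**Proof of Theorem 2.1:** We begin by choosing the compensating directions. Put $w(t)=\pi^2/\sin^2\pi t$ on (0,1), so that $\mathbb E\,w(X_j)=2\pi^2$. Let $w_j(y)$ be a positive, finite Borel version of $\mathbb E[w(X_j)\mid Y(X)=y]$.

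Give $\mathbb R^N$ the inner product $\langle u,v\rangle_y=\sum_jw_j(y)u_jv_j$. Let $P_y$ be the orthogonal projection onto H(y) in this inner product, and put $\ell_i(y)=1-(P_y)_{ii}$. For the i-th coordinate vector $e_i$ we have

$$\langle P_ye_i,P_ye_i\rangle_y=w_i(1-\ell_i),\qquad \langle e_i,e_i\rangle_y=w_i.$$

Together with (2.2) and the trace of $P_y$, this gives

$$(2.3)\qquad 0\le\ell_i\le1,\qquad \sum_i\ell_i=k,\qquad \ell_J=1 .$$

Fix i, and let χ(y) be the indicator of $\ell_i(y)<1$. Define $u(y)=P_ye_i/(1-\ell_i)$ where χ = 1, and u(y) = 0 elsewhere. Where χ = 1 we have J ≠ i and

$$(2.4)\qquad u_i=1,\qquad \sum_{j\ne i}w_ju_j^2=\frac{w_i\ell_i}{1-\ell_i}.$$

Next we change variables. Put $p(\xi)=\prod_{j\ne i}\nu(\xi_j)$. Let g(t) be the probability that χ(Y) = 1 when the input is X with its i-th coordinate set to t. Then 0 ≤ g ≤ 1 and

$$\mathbb E\,g(T)\le\beta_i:=\Pr\{J(X^{(i)})\ne i\}.$$

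From now on Y stands for Y(X). For real s define

$$R(s)=\chi(Y)\,\frac{p(X+su(Y))}{p(X)} .$$

Let ψ ≥ 0 be Borel. Enlarging the domain of integration to $\mathbb R^N$, and applying Lemma 2.1 to su, we get

$$
\begin{aligned}
\mathbb E[\psi(X_i)R(s)]&\le\int\psi(\xi_i)\nu(\xi_i)\,\chi(Y(\xi))\,p\big(\xi+su(Y(\xi))\big)\,d\xi\\
&=\int\psi(\xi_i-s)\nu(\xi_i-s)\,\chi(Y(\xi))\,p(\xi)\,d\xi\\
&=\mathbb E[\psi(X_i)\,g(X_i+s)].
\end{aligned}
$$

Put $S=T-X_i$. Take ψ(t) = μ(t + s) and integrate over s. This gives $\mathbb E\,R(S)\le\mathbb E\,g(T)\le\beta_i$. The choice ψ(t) = μ(t − s) gives $\mathbb E\,R(-S)\le1$ in the same way. By the Cauchy–Schwarz inequality,

$$(2.5)\qquad \sqrt{\beta_i}\ \ge\ \mathbb E\sqrt{R(S)R(-S)} .$$

We now bound the right side from below. For 0 < t < 1 and real v,

$$(2.6)\qquad \frac{\sqrt{\nu(t+v)\nu(t-v)}}{\nu(t)}\ \ge\ \big(1-w(t)v^2\big)_+ .$$

Indeed, if both t ± v lie in (0,1), the left side equals $1-\sin^2\pi v/\sin^2\pi t$. Otherwise $|v|\ge\min(t,1-t)\ge\pi^{-1}\sin\pi t$, and the right side vanishes.

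Multiply (2.6) over j ≠ i. Since |S| ≤ A, and $\prod(1-c_j)_+\ge(1-\sum c_j)_+$ for $c_j\ge0$, we get

$$\sqrt{R(S)R(-S)}\ \ge\ \chi(Y)\Big(1-A^2\sum_{j\ne i}w(X_j)u_j(Y)^2\Big)_+ .$$

Put $c=(1+A^2w_i)\ell_i$, a function of Y. We claim that the conditional expectation of the right side, given Y, is at least $1-\sqrt c$. This is obvious if c ≥ 1. If c < 1, then χ = 1, and (2.4) bounds the conditional expectation below by

$$1-\frac{A^2w_i\ell_i}{1-\ell_i}=\frac{1-c}{1-\ell_i}\ge1-\sqrt c .$$

Thus (2.5) yields $\sqrt{\beta_i}\ge1-\mathbb E\sqrt{(1+A^2w_i)\ell_i}$.

Finally we average over i. The Cauchy–Schwarz inequality, (2.3) and $\mathbb E\,w_i(Y)=2\pi^2$ give

$$\sqrt\beta\ \ge\ \frac1N\sum_i\sqrt{\beta_i}\ \ge\ 1-\sqrt{1+2\pi^2A^2}\,\sqrt{k/N}.$$

This is (2.1). □

## 3. Randomized Linear Information.

We can now answer (1.3).

**Theorem 3.1:** Let m ≥ 1, K > 0, ε > 0, 0 < δ ≤ 1 and $M=\lceil K/2\varepsilon\rceil$. Then

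$$(3.1)\qquad \frac{\delta M^m}{601}-1\ \le\ n^{\rm ran}(K,\varepsilon,\delta)\ \le\ \lceil\delta M^m\rceil .$$

The upper bound is achieved with nonadaptive function values. □

**Proof:** Divide B into $M^m$ equal cubes. The center of a cube containing a zero satisfies (0.1). Evaluate f at a uniformly chosen set of $\lceil\delta M^m\rceil$ centers and return one with the least residual. This proves the upper bound.

The lower bound is trivial for M = 1, so let M ≥ 2. We first show that an algorithm of cardinality n which fails with probability at most $\beta_0$ on every $f\in F_K$ satisfies

$$(3.2)\qquad n+1\ge(1-\sqrt{\beta_0})^2M^m/80 .$$

Let $z_1,\dots,z_N$, with $N=M^m$, be the points of $\{0,\frac1{M-1},\dots,1\}^m$. Put ρ = 1/(2(M − 1)). Since M − 1 < K/2ε, we can choose b with ε < b < Kρ. Using tent functions as in [15, Section 4], define

$$h_j(x)=K(\rho-\|x-z_j\|)_+,\qquad f_\xi=b+\sum_{j=1}^N\xi_jh_j .$$

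The sets $Q_j=\{h_j>0\}$ are disjoint. If $x\in Q_j$ and $x'\in Q_l$ with j ≠ l, then $h_j(x)+h_l(x')\le K\|x-x'\|$, because $\|z_j-z_l\|\ge2\rho$. Any other pair of points involves at most one tent. Hence $f_\xi$ is Lipschitz with constant K whenever $\xi\in[-1,1]^N$.

Let T be uniform on [−1, −b/(Kρ)], so that we may take A = 2. For $\xi=X^{(i)}$ we have $f_\xi(z_i)\le0$, while $f_\xi\ge b>\varepsilon$ outside $Q_i$. Therefore $f_\xi\in F_K$, and every solution of (0.1) lies in $Q_i$.

By Fubini's theorem, some ω has failure probability at most $\beta_0$ on this random input, with i uniform. Fix such an ω. Since

$$L(f_\xi)=L(b)+\sum_j\xi_jL(h_j),$$

the algorithm can be simulated with n adaptive linear functionals of ξ. Let J be the index with $x^*\in Q_J$, and put J = 1 if there is none. Theorem 2.1 applies with $\beta\le\beta_0$. As $1+8\pi^2<80$, we obtain (3.2).

Now let an algorithm of cardinality n succeed with probability at least δ on every $f\in F_K$. Run it independently $l=\lceil2/\delta\rceil\le3/\delta$ times. Evaluate f at the first l − 1 outputs. Return one which satisfies (0.1), or the last output if none does.

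The new algorithm has cardinality l(n + 1) − 1, and it fails with probability at most $(1-\delta)^l\le e^{-2}$. By (3.2),

$$n+1\ \ge\ \frac{(1-e^{-1})^2}{240}\,\delta M^m\ \ge\ \frac{\delta M^m}{601}.$$

□

**Remark 3.1:** The bounds (3.1) also hold for finding $x^*$ with $f(x^*)\le\min f+\varepsilon$, in the class of all functions with Lipschitz constant K. For $f\in F_K$ such a point satisfies $f(x^*)\le\varepsilon$. The lower bound proof is unchanged when this one-sided test replaces (0.1). For the upper bound, return the sampled center with the least value. □

## 4. The Volume Covered by a New Node.

A new cube of radius r can add $(2r)^m$ to the covered volume. We show that it adds less if the earlier cubes nearly cover B at a slightly larger radius.

Let $Z\subset B$ be finite and let x ∈ B. Define

$$W(r)=\operatorname{Vol}\Big(\big(B\cap B(x,r)\big)\setminus\bigcup_{z\in Z}B(z,r)\Big).$$

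**Lemma 4.1:** For 0 < r ≤ d,

$$(4.1)\qquad W(r)\le W(d)+(2r)^m-(4r-2d)_+^m .$$

□

**Proof:** If d ≥ 2r, this follows from $W(r)\le(2r)^m$. Otherwise put t = d − r < r, and translate all sets so that x = 0. We change one coordinate at a time. For k = 0, …, m let

$$C_k=[-r,r]^k\times[-(r-t),r-t]^{m-k},\qquad D_k=[-r,r]^k\times[-(r+t),r+t]^{m-k},$$

$$W_k=\operatorname{Vol}\big((B\cap C_k)\setminus(Z+D_k)\big).$$

Then $W_m=W(r)$ and $W_0\le W(d)$. It suffices to prove

$$(4.2)\qquad W_k-W_{k-1}\le\operatorname{Vol}C_k-\operatorname{Vol}C_{k-1},$$

since the right sides add up to $(2r)^m-(4r-2d)^m$.

Take a line parallel to the k-th axis which meets $C_k$. It meets $z+D_k$ if and only if it meets $z+D_{k-1}$. Consider the k-th coordinates of the points z ∈ Z for which this happens. Let a be the least nonnegative one and −a′ the greatest negative one. Put a = ∞ or a′ = ∞ if the corresponding coordinate does not exist.

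On this line, both stages concern a window [−(r − τ), r − τ] and intervals of half-length r + τ with the same centers. Stage k − 1 has τ = t, and stage k has τ = 0.

Each of these intervals with a nonnegative center extends at least to the right end of the window. Each one with a negative center extends at least to the left end. Up to endpoints, the uncovered part of the window is therefore the possibly empty interval

$$\big(\max(-r,\;r-a')+\tau,\ \ \min(r,\;a-r)-\tau\big).$$

Passing from τ = t to τ = 0 adds a set of length at most 2t, also after intersection with B. Integration over the lines gives (4.2). □

Now let $x_1,x_2,\dots$ be a random sequence in B. Let $U_n(v)$ be the expected volume of the part of B covered by the cubes of volume v centered at $x_1,\dots,x_n$. It is nondecreasing in n and in v, and $U_n(v)\le\min(1,nv)$. For 0 < v ≤ V put

$$\Gamma(v,V)=v-\big(2v^{1/m}-V^{1/m}\big)_+^m\ \ge0 .$$

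**Corollary 4.1:** For n ≤ n′ and 0 < v ≤ V,

$$(4.3)\qquad U_{n'}(v)-U_n(v)\le1-U_n(V)+(n'-n)\,\Gamma(v,V).$$

Moreover,

$$(4.4)\qquad \int_0^V\Gamma(v,V)\,\frac{dv}v=\frac V{\kappa_m}.$$

□

**Proof:** Apply (4.1) to each of $x_{n+1},\dots,x_{n'}$, with Z the set of its predecessors, $(2r)^m=v$ and $(2d)^m=V$. Add the inequalities and take expectations. The terms W(d) contribute $U_{n'}(V)-U_n(V)\le1-U_n(V)$. This proves (4.3).

The substitutions $v=Vs^m$ and u = 2s − 1 show that the integral in (4.4) equals V times

$$1-m\int_0^1\frac{u^m}{1+u}\,du=\int_0^1\frac{mu^{m-1}}{1+u}\,du=\frac1{\kappa_m}.$$

□

## 5. The Cost of an Unknown Lipschitz Constant.

Fix a search procedure and a number b > ε. Run the procedure on the constant function b, and let $U_n$ refer to the resulting random sequence of nodes.

**Lemma 5.1:** If $n\ge n_\eta(K)$, then $U_n\big((2b/K)^m\big)\ge1-\eta$. □

**Proof:** For z ∈ B the function $f_z(x)=\min(b,K\|x-z\|)$ belongs to $F_K$. Suppose that, for a given ω, none of the first n nodes of the constant run lies in B(z, b/K). Then the run on $f_z$ has the same first n nodes, and none of them satisfies (0.1). This event therefore has probability at most η. Integration over z completes the proof. □

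We now answer (1.4) for an unbounded range of K.

**Theorem 5.1:** For m ≥ 1, ε > 0 and 0 ≤ η < 1, every search procedure satisfies

$$(5.1)\qquad \limsup_{K\to\infty}\theta(K)\ \ge\ (1-4\eta^{1/3})\,\kappa_m .$$

□

**Proof:** We may assume 0 < η < 1/64. Larger values are trivial, and the case η = 0 follows by letting η decrease to 0, since $n_0(K)\ge n_\eta(K)$.

As $\kappa_m<2$, we may also assume that the upper limit is less than 2. Let λ lie strictly between it and 2. Choose b > ε so close to ε that $n_\eta(K)(2b/K)^m\le\lambda$ for all large K. Apply Lemma 5.1 with K defined by $(2b/K)^m=\lambda/n$. There is then an integer $k_0\ge1$ such that

$$(5.2)\qquad U_n(\lambda/n)\ge1-\eta\qquad\text{for all }n\ge k_0 .$$

We divide the nodes into blocks. Put $h=2\eta^{1/3}$ and

$$k_{j+1}=\lceil(1+h)k_j\rceil,\qquad s_j=k_{j+1}-k_j,\qquad V_j=\lambda/k_j,\qquad \Delta_j(v)=U_{k_{j+1}}(v)-U_{k_j}(v).$$

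For $v\le V_j$, (4.3) and (5.2) give $\Delta_j(v)\le\eta+s_j\Gamma(v,V_j)$. Also $\Delta_j(v)\le s_jv$. Hence

$$\Delta_j(v)\le s_j\Gamma(v,V_j)+\min(\eta,s_jv)\le s_j\Gamma(v,V_j)+\sqrt{\eta s_jv}.$$

By (4.4),

$$(5.3)\qquad \int_0^{V_j}\Delta_j(v)\,\frac{dv}v\le\frac{s_jV_j}{\kappa_m}+2\sqrt{\eta s_jV_j}.$$

Let l ≥ 1 and $V_l\le v\le V_0$. By (5.2), $U_{k_l}(v)\ge1-\eta$. The blocks with $V_j<v$ together contribute at most η to this volume, because $U_{k_j}(v)\ge1-\eta$ already holds at the first of them. Consequently

$$1-2\eta\ \le\ k_0v+\sum_{j<l,\ V_j\ge v}\Delta_j(v).$$

Integrate against dv/v over $[V_l,V_0]$ and use (5.3). This gives

$$(1-2\eta)\ln\frac{k_l}{k_0}\ \le\ \lambda+\sum_{j<l}\Big(\frac{s_jV_j}{\kappa_m}+2\sqrt{\eta s_jV_j}\Big).$$

We have $s_jV_j\to h\lambda$ and $k_{j+1}/k_j\to1+h$. Dividing by l and letting l → ∞, we obtain

$$(1-2\eta)\ln(1+h)\le\frac{h\lambda}{\kappa_m}+2\sqrt{\eta h\lambda}.$$

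Since ln(1 + h) ≥ h(1 − h/2) and λ < 2, it follows that

$$\frac\lambda{\kappa_m}\ \ge\ 1-2\eta-\frac h2-2\sqrt{\frac{2\eta}h}\ =\ 1-2\eta-3\eta^{1/3}\ \ge\ 1-4\eta^{1/3}.$$

Letting λ decrease to the upper limit proves (5.1). □

**Corollary 5.1:** Every sequence in B satisfies (0.3). □

**Proof:** Suppose $n(2d_n)^m\le\lambda$ for all large n. Use the sequence as a search procedure with η = 0. It succeeds on $F_K$ as soon as $d_n\le\varepsilon/K$. Thus $n_0(K)\le\lceil\lambda(K/2\varepsilon)^m\rceil$ for large K, and (5.1) gives $\lambda\ge\kappa_m$. □

For m = 1 there is a sequence with $nd_n\to1/\ln4$; see [11, Chapter 6]. Hence Theorem 5.1 is sharp for m = 1 and η = 0.

Lemma 4.1 also gives a sharp result in high dimension. Suppose the user has a guess $K_1$ and a safe bound $K_2$ for the Lipschitz constant.

**Theorem 5.2:** Let $0<K_1<K_2$, $q=(K_2/K_1)^m$ and $\sigma=(2-K_2/K_1)_+^m$.

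(i) For every ε > 0, every search procedure with finite $n_\eta(K_2)$ satisfies

$$(5.4)\qquad \frac\sigma q\,\theta(K_1)+(1-\sigma)\,\theta(K_2)\ \ge\ 1-2\eta .$$

(ii) For each α ∈ [0,1] there are deterministic procedures for which, with η = 0 and as ε → 0,

$$(5.5)\qquad \theta(K_1)\le1+\alpha(q-1)+o(1),\qquad \theta(K_2)\le1+\frac{1-\alpha}q+o(1).$$

□

**Proof:** (i) Put $n=n_\eta(K_1)$ and $n'=n_\eta(K_2)$, so that n ≤ n′. Put $v=(2b/K_2)^m$ and $V=(2b/K_1)^m$. Then Γ(v,V) = (1 − σ)v. Lemma 5.1 and (4.3) give

$$1-\eta\le U_{n'}(v)\le nv+\eta+(n'-n)(1-\sigma)v .$$

Letting b decrease to ε yields (5.4).

(ii) Split B into two slabs of volumes α and 1 − α. Call a grid in a slab coarse if its covering radius is at most $\varepsilon/K_1$, and fine if it is at most $\varepsilon/K_2$. Use the smallest such grids.

Evaluate f on a fine grid in the first slab and a coarse grid in the second. This succeeds on $F_{K_1}$. Then add a fine grid in the second slab, which succeeds on $F_{K_2}$. A slab of volume s has a grid of covering radius at most r with $(s+o(1))(2r)^{-m}$ nodes as r → 0. Counting the nodes gives (5.5). □

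Keep q fixed and let m → ∞. Then σ → 1/q, and for η = 0 the bound (5.4) becomes

$$\frac{\theta(K_1)}{q^2}+\Big(1-\frac1q\Big)\theta(K_2)\ge1 .$$

Every limiting pair in (5.5) gives equality here. Take $\alpha=1/(q^2-q+1)$, and let first ε → 0 and then m → ∞. We see that the least possible value of $\max(\theta(K_1),\theta(K_2))$ tends to

$$\frac{q^2}{q^2-q+1}.$$

This is largest at q = 2, where it equals 4/3.

## 6. Final Remarks.

The constant 601 in Theorem 3.1 has not been optimized. We do not know the asymptotically best constant, even for m = 1.

The loss in Theorem 5.1 cannot be replaced by one which grows without bound in m. This follows from the usual doubling strategy; compare online bidding [5]. Search the grids with $\lceil2^{j/m}\rceil^m$ nodes for j = 0, 1, 2, …. If $2^{j-1}<(K/2\varepsilon)^m\le2^j$, the search ends within $(1+o(1))2^{j+1}$ evaluations, so that lim sup θ(K) ≤ 4. We have not tried to optimize this upper bound, and we do not claim that $\kappa_m$ is best possible for m ≥ 2.

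Finally, Sections 4 and 5 concern function values only. We leave open whether general linear functionals can avoid the loss caused by an unknown Lipschitz constant.
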